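\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title[Mixtures of Gaussian matrices]{\bf Approximating blocks of random orthogonal matrices by mixtures of spherical Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_n$ be $\sqrt n$ times a $p\times q$ block of an $n\times n$ Haar orthogonal matrix, with $q\le p$. A single Gaussian law approximates $X_n$ when $pq=o(n)$. We find the cost of going further, assuming $pq/n\to\infty$ and $p=o(n)$. The least number $N_n$ of spherical Gaussian laws having a mixture within a fixed total variation distance $\delta\in(0,1)$ of the law of $X_n$ satisfies
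$$\log N_n\asymp pq\sqrt{p/n}.$$
If $q\gg n^{2/3}$, the order is the same when arbitrary laws with independent entries are allowed. For spherical Gaussians and $p=q$ we obtain the exact constant in each window $n^{K/(K+2)}\ll p\ll n^{(K+1)/(K+3)}$, $K\ge2$. It rises from $1/2$ to $\sqrt3$ in infinitely many steps. These results rest on a decomposition: $X_n$ can be approximated, in Fisher information and in total variation, by a matrix of independent $N(0,1-t)$ entries plus an independent matrix, and the least possible $t$ has order $\sqrt{p/n}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma_n=(\gamma_{ij})$ be Haar distributed on the orthogonal group $O(n)$, and let $Z_n$ be its upper-left $p\times q$ block, where $q\le p$ depend on $n$. Write $\mu_n$ for the law of $X_n=\sqrt nZ_n$, and $G_n$ for a $p\times q$ matrix of independent standard normals. Diaconis and Freedman \cite{DF} compared $X_n$ with $G_n$ for $q=1$, and Diaconis, Eaton and Lauritzen \cite{DLE} did so for blocks. Jiang \cite{J} found the threshold $p=o(\sqrt n)$ for square blocks in total variation. For rectangular blocks the condition is $pq=o(n)$. Its sufficiency is due to Jiang and Ma \cite{JM} and to Stewart \cite{S}, and its sharpness to \cite{JM}.

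Chen, Ma, Xie and Yao \cite{CMXY} strengthened this to Fisher information. They showed that, for $p=o(n)$, the Fisher information of $X_n$ relative to $G_n$ has order $(pq/n)^2$. Thus $G_n$ is a poor approximation in the whole range
$$({\bf A}):\qquad 1\le q\le p=o(n),\qquad pq/n\longrightarrow\infty .$$
We ask how far the approximation can be pushed into this range if the Gaussian law is replaced by a mixture of Gaussian laws. How many are needed, and how much of the variance of $X_n$ can still be attributed to independent normals?

For laws $\mu,\nu$ with densities $f,\rho$ we use the normalization of \cite{CMXY},
$$I(\mu|\nu)=\frac14\int\Big|\nabla\log\frac f\rho\Big|^2f,\qquad
\KL(\mu|\nu)=\int f\log\frac f\rho,$$
and we put $\TV(\mu,\nu)=\sup_{\cA}|\mu(\cA)-\nu(\cA)|$. A \emph{spherical Gaussian} is the law of $y+\sqrt s\,G_n$, where the matrix $y$ and the number $s\ge0$ are arbitrary. Fix $\delta\in(0,1)$. Let $N_n$ be the least number of spherical Gaussians having a mixture $\nu$ with $\TV(\mu_n,\nu)\le\delta$. Define $N_n^*\le N_n$ in the same way, allowing as components all laws with independent entries. Set
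$$\Lambda_n=pq\sqrt{p/n}.$$
The notation $u_n\ll v_n$ means $u_n=o(v_n)$.

\begin{thm}\label{main1}
Under $({\bf A})$,
$$\big(\tfrac12-o(1)\big)\Lambda_n\le\log N_n\le\big(\sqrt3+o(1)\big)\Lambda_n.$$
If also $q\gg n^{2/3}$, then $\log N_n^*\ge(\frac13-o(1))\Lambda_n$.
\end{thm}

For square blocks, therefore, one Gaussian suffices when $p\ll\sqrt n$, while more than $\exp(n^{3/4})$ spherical Gaussians are needed when $\sqrt n\ll p\ll n$.

Neither of the constants $\frac12$ and $\sqrt3$ can be improved. To describe what happens between them, put $h_{2k+1}(a)=0$ and
$$h_{2k}(a)=\sum_{0\le j\le k/2}\frac{(2k)!\,(-a)^j}{j!\,(k-2j)!\,(k+j+1)!},\qquad
H_K(a)=\big(h_{i+j}(a)\big)_{0\le i,j\le K}.$$
For $K\ge2$ let $a_K$ be the least positive zero of $\det H_K$, and let $\theta_K=a_K^{-1/2}$. Then
$$\theta_2=1,\qquad\theta_3=(1+\sqrt2)^{1/2}\approx1.554,\qquad\theta_4\approx1.918.$$
Lemma \ref{hankel} shows that $\theta_K$ is nondecreasing and tends to $\sqrt{12}$ without reaching it.

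\begin{thm}\label{main2}
Assume $({\bf A})$ and $p=q$. If $n^{K/(K+2)}\ll p\ll n^{(K+1)/(K+3)}$ for a fixed integer $K\ge2$, then
$$\log N_n=\frac{\theta_K}2\,\Lambda_n\,(1+o(1)).$$
If $\log p/\log n\to1$, then $\log N_n=\sqrt3\,\Lambda_n(1+o(1))$.
\end{thm}

The bounds on $N_n$ come from the answer to our second question. For $0<t<1$ let $\cG_t$ be the set of laws of $\sqrt{1-t}\,G_n+Y$, where $Y$ is any random matrix independent of $G_n$. These sets increase with $t$.

\begin{thm}\label{main3}
Assume $({\bf A})$. Fix $\theta>0$ and an integer $K\ge2$, and let $t=\theta\sqrt{p/n}$.
\begin{enumerate}
\item[(i)] Suppose that $\theta>\sqrt{12}$, or that $\theta>\theta_K$ and $p\ll n^{(K+1)/(K+3)}$. Then there are $\nu_n\in\cG_t$ with $I(\mu_n|\nu_n)\to0$ and $\TV(\mu_n,\nu_n)\to0$. More precisely, $I(\mu_n|\nu_n)+\TV(\mu_n,\nu_n)^2$ is $O(t)$ in the first case and $O(t+p^{K+3}/n^{K+1})$ in the second.
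\item[(ii)] Suppose that $\theta<1$, or that $\theta<\theta_K$ and $p=q\gg n^{K/(K+2)}$. Then
$$\inf_{\nu\in\cG_t}I(\mu_n|\nu)\longrightarrow\infty,\qquad
\inf_{\nu\in\cG_t}\TV(\mu_n,\nu)\longrightarrow1.$$
\end{enumerate}
\end{thm}

So the Fisher information approximation of \cite{CMXY} extends to all of $({\bf A})$ once a vanishing fraction of the variance is handed to an independent matrix. The order $\sqrt{p/n}$ of this fraction is optimal for every shape of block.

Several ingredients are taken from earlier work. Approximation by a random matrix with a small Gaussian component, through a reverse heat flow, was used by Erd\H os et al.\ \cite{EPRSY}. Here the Gaussian component is almost the whole matrix. This is possible because Cram\'er's theorem fails for free convolution, as Bercovici and Voiculescu \cite{BV} discovered. The number $12$ comes from the description of free cumulant sequences of length four by Chistyakov and G\"otze \cite{CG}. Our analysis of a spherical integral is a quantitative version of the Schwinger--Dyson method of Collins, Guionnet and Maurel-Segala \cite{CGM}. The passage to finite mixtures is Wyner's soft covering argument \cite{W}, in the form given by Cuff \cite{C}. An infinite sequence of transitions occurs in a different problem, the approximation of Wishart densities, in Ch\'etelat and Wells \cite{CW}. General decompositions into product measures, with errors in normalized transport distances, are studied by Austin \cite{A}. We know of no earlier bounds on $N_n$, $N_n^*$ or $t$ in the range $({\bf A})$.

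The proofs take six steps.
\begin{enumerate}
\item[({\bf 1}).] Concentration for $X_n$, and its spectral moments to precision $1/p$.
\item[({\bf 2}).] A moment problem, which produces $\theta_K$ and the singular values of $Y$.
\item[({\bf 3}).] The logarithmic gradient of the density of $\sqrt{1-t}\,G_n+Y$.
\item[({\bf 4}).] Its comparison with that of $X_n$, which gives Theorem \ref{main3}(i).
\item[({\bf 5}).] Events separating $\mu_n$ from $\cG_t$, which give Theorem \ref{main3}(ii).
\item[({\bf 6}).] The count of components, which gives Theorems \ref{main1} and \ref{main2}.
\end{enumerate}

\section{Proofs of Theorems \ref{main1}, \ref{main2} and \ref{main3}}

We assume $({\bf A})$, take $n$ large and drop the index $n$. Put $\eps=p/n$, so that $\eps\to0$, $q\eps\to\infty$ and $p\ge\sqrt n$. We write $|\cdot|$ for the Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ may depend on $\theta$ and $K$, and may change from line to line.

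For a $p\times p$ matrix $x$ set
$$\hat x=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix},\qquad M_j(x)=\frac1{2p}\Tr\hat x^j,$$
and let $m_x$ be the empirical spectral measure of $\hat x$. For a compactly supported probability measure $m$, let $M_j(m)$ and $\kappa_j(m)$ be its moments and free cumulants. We use the following standard facts \cite{NS}. The series $\cC(z)=\sum_{j\ge0}M_jz^{-j-1}$ and $R(g)=\sum_{j\ge1}\kappa_jg^{j-1}$ satisfy
\begin{equation}\label{R}
1+\cC(z)R(\cC(z))=z\,\cC(z).
\end{equation}
Free cumulants add under free convolution $\boxplus$. The only nonzero cumulant of the semicircle law $\sigma_s$ of variance $s$ is $\kappa_2=s$. The $j$-th moment is a sum of at most $4^j$ products of cumulants, and conversely, with coefficients bounded by $4^j$. Hence if two moment sequences are bounded by $C^j$ and differ by at most $C^j\zeta$, the same holds for their cumulants with a larger $C$, and conversely. Finally, $m\boxplus\sigma_s$ has a density for $s>0$ \cite{B}.

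\subsection{Concentration and the moments of $X$}

Call a law $\nu$ \emph{$\lambda$-log-concave} if it has a density $e^{-V}$ on a convex set, with $\nabla^2V\ge\lambda$. Such a law satisfies the Poincar\'e, Talagrand and logarithmic Sobolev inequalities \cite{BGL},
\begin{equation}\label{LC}
\Var_\nu F\le\frac1\lambda\E_\nu|\nabla F|^2,\qquad
\frac\lambda2W_2^2(\cdot,\nu)\le\KL(\cdot|\nu)\le\frac2\lambda I(\cdot|\nu),
\end{equation}
where $W_2$ is the quadratic Wasserstein distance. Also $\nu(F\ge\E_\nu F+s)\le e^{-\lambda s^2/2}$ for $1$-Lipschitz $F$.

By \cite[Proposition 2.1]{DLE}, the density of $X$ on $\{\|X\|<\sqrt n\}$ is
\begin{equation}\label{dens}
f(X)=(\pi n)^{-pq/2}\prod_{j=1}^q\frac{\Gamma(\frac{n-j+1}2)}{\Gamma(\frac{n-p-j+1}2)}\;
\det\Big(\mathbf I-\frac{X^\top X}n\Big)^{(n-p-q-1)/2}.
\end{equation}

\begin{lem}\label{conc}
The law $\mu$ is centered and $(1-o(1))$-log-concave. For $r\ge7$,
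$$\PP(\|X\|>r\sqrt p)\le e^{-r^2p/32}\le e^{-p},$$
and the same bound holds for $G$.
\end{lem}

\begin{proof}
We have $-\log\det(\mathbf I-X^\top X/n)=\sum_{k\ge1}\Tr(X^\top X)^k/(kn^k)$. Every term is convex, and the first gives $-\nabla^2\log f\ge(n-p-q-1)/n$.

For unit vectors $u,v$, the variable $u^\top Xv$ has the law of $\sqrt n\gamma_{11}$, whose even moments are at most those of a standard normal. Hence $\PP(u^\top Xv>s)\le e^{-s^2/2}$. Taking $\frac14$-nets of the two spheres gives $\PP(\|X\|>r\sqrt p)\le81^pe^{-r^2p/8}$, which implies the claim. The proof for $G$ is the same.
\end{proof}

With ${\rm Cat}_k$ the Catalan numbers, define
$$\kappa^0_{2k-1}=0,\qquad\kappa^0_{2k}=(-\eps)^{k-1}{\rm Cat}_{k-1}.$$
Let $M_j^0$ and $R_0$ be the moments and the series associated with these cumulants. Then $|M_j^0|\le4^j$ and $R_0(g)=g-\eps gR_0(g)^2$. Consequently $1+gR_0(g)=zg$ implies
\begin{equation}\label{quad}
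zg-1=g^2-\eps(zg-1)^2.
\end{equation}

\begin{lem}\label{mom}
Let $p=q$ and $x=X/\sqrt p$. Then $\|M_j(x)-M_j^0\|_{L^2(\mu)}\le C^j/p$ for $1\le j\le2p$.
\end{lem}

\begin{proof}
Odd moments vanish. Put $s_k=M_{2k}(x)=p^{-1}\Tr(x^\top x)^k$. Lemma \ref{conc} gives $\E\|x\|^j\le C^j$ for $j\le4p$, so \eqref{LC} gives $\Var s_k\le C^k/p^2$ for $k\le p$.

The vector field $x(x^\top x)^k$ has divergence $p^2\sum_{i+j=k}s_is_j+kps_k$, and
\begin{equation}\label{scoref}
\nabla\log f(X)=-\sqrt p\,(1-2\eps-n^{-1})\,x(\mathbf I-\eps x^\top x)^{-1}.
\end{equation}
Integration by parts against the field $x(x^\top x)^k(\mathbf I-\eps x^\top x)$ therefore yields
$$\Big(1+\frac kn\Big)\E s_{k+1}=\sum_{i+j=k}\E s_is_j-\eps\sum_{\substack{i+j=k+1\\i,j\ge1}}\E s_is_j+\frac kp\,\E s_k.$$
By \eqref{R} and \eqref{quad}, the numbers $M^0_{2k}$ satisfy this recursion without the terms $k/n$ and $k/p$. So $\Delta_k=|\E s_k-M_{2k}^0|$ obeys
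$$\Delta_{k+1}\le C^{k+1}/p+\sum_{i=1}^kC^{k+1-i}\Delta_i\qquad(k<p).$$
Induction gives $\Delta_k\le(3C)^k/p$.
\end{proof}

\subsection{The numbers $\theta_K$ and the singular values of $Y$}

Counting noncrossing partitions into blocks of sizes two and four shows that the $h_j(a)$ are the moments associated with the cumulants $\kappa_2=1$, $\kappa_4=-a$, all others being zero. We have $h_4=2-a$, $h_6=5-6a$ and $h_8=14-28a+4a^2$. Thus
\begin{gather*}
\det H_2=1-a,\qquad\det H_3=(1-a)(1-2a-a^2),\\
\det H_4=(1-2a-a^2)(1-4a+2a^2-3a^3),
\end{gather*}
which gives the values listed in the introduction.

We recall Gauss quadrature. Suppose that $M_0=1,M_1,\dots,M_{2K}$ has vanishing odd terms and a positive definite Hankel matrix. Then these are the first moments of a symmetric measure with $K+1$ atoms. The atoms are the eigenvalues of a Jacobi matrix that depends continuously on the $M_j$.

\begin{lem}\label{hankel}
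{\rm(i)} A real sequence with vanishing odd terms, $\kappa_2=1$ and
$$\sum_{k\ge2}(2k-1)2^{k-1}|\kappa_{2k}|\le\tfrac12$$
is the free cumulant sequence of a symmetric probability measure on $[-4,4]$.

{\rm(ii)} The zero $a_K$ exists. The matrix $H_K(a)$ is positive definite for $0\le a<a_K$, and is not positive semidefinite for $a>a_K$. Moreover $a_K\ge a_{K+1}>\frac1{12}$ and $a_K\to\frac1{12}$.
\end{lem}

\begin{proof}
(i) We argue as in \cite{BV}. Let $F(g)=1/g+\sum_k\kappa_{2k}g^{2k-1}$ on the half-disc $\{|g|<\sqrt2,\ \Im g>0\}$. The inequality $|\sin j\phi|\le j\sin\phi$ and the hypothesis give $\Im F\ge0$ on its boundary, away from the pole. So the number of solutions of $F(g)=z$ in the half-disc is constant for $\Im z<0$. Letting $z\to-i\infty$ shows that it equals one. The solution $\cC(z)$ is analytic, has positive imaginary part and satisfies $z\cC(z)\to1$. It is therefore the Cauchy transform of a probability measure. Near infinity it is the local inverse of $F$, so this measure has compact support and the given cumulants. Since $|\kappa_j|\le1$, its moments are at most $4^j$.

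(ii) The matrix $H_K(0)$ is positive definite, and $H_K(1)$ is not, because $\det H_2(1)=0$. By continuity $a_K$ exists, $H_K$ is positive definite on $[0,a_K)$, and $a_{K+1}\le a_K$.

Dilating a measure by $\sqrt s$ and convolving freely with $\sigma_{1-s}$ acts continuously on the first $2K$ moments, and sends $(h_j(a))$ to $(h_j(as^2))$. Suppose that $H_K(a)$ is positive semidefinite for some $a>a_K$. Mixing with the semicircle moments and using quadrature, we see that $(h_j(a))_{j\le2K}$ is a limit of moment vectors of measures. Hence $H_K$ is positive semidefinite on $[0,a]$. It is then positive definite at some $a'\in(a_K,a)$, since $\det H_K$ has finitely many zeros. Apply the operation to a quadrature measure for $a'$, with $s^2=a_K/a'$. The result has a density and has the singular Hankel matrix $H_K(a_K)$, a contradiction.

By (i), the $h_j(\frac1{12})$ are the moments of a measure. Its support is infinite: otherwise its Cauchy transform would be a rational right inverse of $1/g+g-g^3/12$, which has degree four. So $H_K(\frac1{12})$ is positive definite and $a_K>\frac1{12}$.

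Finally let $a=\lim a_K$. All the matrices $H_K(a)$ are positive semidefinite and $|h_j(a)|\le4^j$, so the $h_j(a)$ are the moments of a compactly supported measure. By \cite[Corollary 2.5]{CG}, the sequence $0,1,0,-a,0,0,\dots$ with $a\ge0$ is the free cumulant sequence of a probability measure only if $a\le\frac1{12}$.
\end{proof}

Until the end of Section \ref{secapprox} we work under the hypotheses of Theorem \ref{main3}(i). If $\theta>\sqrt{12}$, we set $K=\infty$ and read $t^{K+1}$ as $0$. Let $a=\theta^{-2}$, so that $\eps=at^2$. Consider the sequence with vanishing odd terms and
$$\kappa_2^*=1,\qquad\kappa_{2k}^*=t^{-k}\kappa^0_{2k}=(-a)^{k-1}{\rm Cat}_{k-1}\,t^{k-2}\quad(k\ge2).$$
There is a symmetric probability measure $\omega$, supported in an interval $[-B_0,B_0]$ independent of $n$, with $\kappa_j(\omega)=\kappa_j^*$ for $j\le2K$. For $K=\infty$ this follows from Lemma \ref{hankel}(i), because the sum there is $6a+O(t)$. For finite $K$ it follows by quadrature, because the Hankel matrix tends to the positive definite matrix $H_K(a)$.

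Let $d$ be the $p\times p$ diagonal matrix whose entries are the $i/p$-quantiles of $|u|$ under $\omega(du)$. Then $\|d\|\le B_0$ and $|M_j(d)-M_j(\omega)|\le B_0^j/p$. Set
$$m=\sigma_{1-t}\boxplus m_{\sqrt t\,d},\qquad\zeta=t/p+t^{K+1}.$$
The measure $m$ is symmetric and supported in $[-3,3]$. We have
$$\kappa_{2k}(m)-\kappa_{2k}^0=t^k\big(\kappa_{2k}(m_d)-\kappa_{2k}^*\big).$$
This is bounded in absolute value by $(Ct)^k/p$ for $k\le K$, and by $(Ct)^k$ for $k>K$. Let $R_m$ be the cumulant series of $m$. It follows that, for each fixed $r$ and all large $n$,
\begin{equation}\label{match}
\sup_{|g|\le r}|R_m(g)-R_0(g)|\le C_r\zeta,\qquad|M_j(m)-M_j^0|\le C^j\zeta\quad(j\ge1).
\end{equation}

\subsection{The logarithmic gradient of the mixture}

In this subsection the block is $p\times p$. Let $U,V$ be independent Haar matrices in $SO(p)$, independent of $G$. Put $y=UdV$, and let $\nu\in\cG_t$, with density $\rho$, be the law of
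$$\sqrt{1-t}\,G+\sqrt{tp}\;y.$$
Fix constants $B\ge\max(B_0,15)$ and $L\ge9B$, with $L$ at least twice the constants $C$ in Lemma \ref{mom} and \eqref{match}. Writing $x=X/\sqrt p$, define
$$\cB=\{X:\|x\|\le B\},\qquad\eta(x)=\frac1p+\sup_{j\ge1}L^{-j}|M_j(x)-M_j(m)|.$$

\begin{lem}\label{score}
There is a function $\xi$, continuous on $\{|z|\le B\}$ and analytic inside, such that for every polynomial $\phi$,
\begin{equation}\label{conj}
\int\xi\phi\,dm=\iint\frac{\phi(u)-\phi(v)}{u-v}\,m(du)\,m(dv),
\end{equation}
and for every $X\in\cB$,
\begin{equation}\label{scorerho}
\big\|p^{-1/2}\,\widehat{\nabla\log\rho}(X)+\xi(\hat x)\big\|\le C\sqrt t\,\eta(x).
\end{equation}
Moreover $0\le\nabla^2\log\rho+(1-t)^{-1}\le Ct$ on $\cB$.
\end{lem}

\begin{proof}
Fix $X\in\cB$ and put $\beta=\sqrt t/(1-t)$. We may assume $2\beta L^2\le\frac14$. Let $\langle\cdot\rangle$ denote the average over $(U,V)$ with weight proportional to $\exp(\beta p\Tr x^\top y)$. Then
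\begin{equation}\label{tweedie}
\nabla\log\rho(X)=-\sqrt p\;\frac{x-\sqrt t\,\langle y\rangle}{1-t},\qquad
\nabla^2\log\rho(X)=-\frac1{1-t}+\beta^2p\,{\rm Cov}(y).
\end{equation}
The Ricci curvature of $SO(p)^2$ in the Hilbert--Schmidt metric is at least $cp$, and the Hessian of the exponent is at most $2\beta B^2p=o(p)$. By the Bakry--\'Emery criterion \cite{BGL}, $\langle\cdot\rangle$ has Poincar\'e constant at most $C/p$. Since $y$ is a $2B$-Lipschitz function of $(U,V)$, the bound on $\nabla^2\log\rho$ follows.

\smallskip
\emph{Integration by parts.} Let $w$ be a word of length $|w|$ in the letters $\sx,\sy$. Inside $\langle\cdot\rangle$ it is evaluated at $(\hat x,\hat y)$. Let $\Pi_1,\Pi_2$ be the projections on the two halves of $\mathbb R^{2p}$, and put $\tau_b(w)=p^{-1}\Tr(\Pi_bw)$.

The averages of $\tau_1(w)$ and $\tau_2(w)$ are equal. Indeed, by invariance under $SO(p)^2$ we may take $x$ diagonal, and then $y\mapsto y^\top$ preserves $\langle\cdot\rangle$ and exchanges them. Call the common value $\ell(w)$. It equals $\langle\Tr w\rangle/2p$, so it is invariant under cyclic shifts of $w$. The function $\tau_b(w)$ of $(U,V)$ is $2|w|B^{|w|}p^{-1/2}$-Lipschitz, whence
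\begin{equation}\label{fluct}
\langle|\tau_b(w)-\ell(w)|\rangle\le C|w|B^{|w|}/p.
\end{equation}

For a cut $w=PQ$, where $P$ or $Q$ may be empty, set
$$\chi(P,Q)=\mathbf 1\{P\text{ ends with }\sy\}-\mathbf 1\{Q\text{ begins with }\sy\}.$$
Let $A$ run over the matrices $E_{ij}-E_{ji}$, where the $E_{ij}$ are matrix units and $i<j$ lie in the same half. The derivative $\partial_A$ along $\hat y\mapsto e^{sA}\hat ye^{-sA}$ satisfies
$$\partial_Aw=-\sum_{w=PQ}\chi(P,Q)PAQ,\qquad
\frac1p\sum_AA\,\partial_A(\beta p\Tr x^\top y)=\beta[\hat x,\hat y].$$
Direct multiplication gives
$$\frac1p\sum_AAPA=-\sum_b\tau_b(P)\Pi_b+\frac1p\sum_b\Pi_bP^\top\Pi_b.$$
By invariance of Haar measure, $\langle\partial_Aw+w\,\partial_A(\beta p\Tr x^\top y)\rangle=0$. Multiply on the left by $A/p$, sum over $A$ and use \eqref{fluct}. We obtain
\begin{equation}\label{SD}
\Big\|\sum_{w=PQ}\chi(P,Q)\,\ell(P)\langle Q\rangle+\beta\langle[\sx,\sy]w\rangle\Big\|
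\le\frac{C|w|^2B^{|w|}}p\le\frac{CL^{|w|}}p.
\end{equation}

\smallskip
\emph{The free counterpart.} In a tracial von Neumann algebra with trace $\tau$, let $\mathbf s$ and $\mathbf y$ be free, with laws $\sigma_1$ and $m_d$. Then $\mathbf x=\sqrt{1-t}\,\mathbf s+\sqrt t\,\mathbf y$ has law $m$. Let $\mathbf E$ be the conditional expectation onto the von Neumann algebra of $\mathbf x$. Under $\tau$ and $\mathbf E$, words are evaluated at $(\mathbf x,\mathbf y)$. Integration by parts for a semicircular element reads
\begin{equation}\label{freeibp}
\tau\Big(\frac{\mathbf x-\sqrt t\,\mathbf y}{1-t}\,w\Big)=\sum_{w=P\sx Q}\tau(P)\tau(Q).
\end{equation}
Subtract this identity for $\sx w$ from the one for $w\sx$. By traciality the result is
$$\sum_{w=PQ}\chi(P,Q)\tau(P)\tau(Q)+\beta\tau([\sx,\sy]w)=0.$$
Replacing $w$ by $w\sx^j$ for all $j\ge0$, we deduce
\begin{equation}\label{freeSD}
\sum_{w=PQ}\chi(P,Q)\,\tau(P)\,\mathbf EQ+\beta\,\mathbf E([\sx,\sy]w)=0.
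\end{equation}

\smallskip
\emph{Comparison of traces.} Let $D=\sup_wL^{-|w|}|\ell(w)-\tau(w)|$, which is finite. Powers of $\sy$ contribute $0$, and powers of $\sx$ at most $\eta(x)$. Any other word can be shifted cyclically so that it begins with $\sy$ and ends with $\sx$. Then $\chi(\emptyset,w)=-1$ and $\chi(w,\emptyset)=0$. Taking normalized traces in \eqref{SD} and \eqref{freeSD} and subtracting, we get
$$L^{-|w|}|\ell(w)-\tau(w)|\le D\Big(2\sum_{j\ge1}(B/L)^j+2\beta L^2\Big)+\frac Cp\le\frac D2+\frac Cp.$$
Hence $D\le C\eta(x)$.

\smallskip
\emph{Comparison of matrices.} Let $z$ be an element of norm at most $B$ in a unital Banach algebra. Consider families $e=(e_w)$ in this algebra with $e_\emptyset=1$ and finite norm $\sup_wL^{-|w|}\|e_w\|$. Define a map $\Psi_z$ on them by $(\Psi_ze)_\emptyset=1$, $(\Psi_ze)_{\sx w}=ze_w$ and, for $w$ beginning with $\sy$,
$$(\Psi_ze)_w=\sum_{w=PQ,\ P\ne\emptyset}\chi(P,Q)\,\tau(P)\,e_Q+\beta(e_{\sx\sy w}-e_{\sy\sx w}).$$
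Its Lipschitz constant is at most $\frac18+\frac14$, so it has a unique fixed point. Apply this to the coordinate function in the algebra of functions continuous on $\{|z|\le B\}$ and analytic inside. Let $\psi$ be the component $e_\sy$ of the fixed point. By functional calculus and uniqueness, the fixed points of $\Psi_{\mathbf x}$ and $\Psi_{\hat x}$ have components $\psi(\mathbf x)$ and $\psi(\hat x)$ at $\sy$.

By \eqref{freeSD}, the family $(\mathbf Ew)$ is fixed by $\Psi_{\mathbf x}$. Thus $\mathbf E\mathbf y=\psi(\mathbf x)$. By \eqref{SD} and the bound on $D$, the map $\Psi_{\hat x}$ moves the family $(\langle w\rangle)$ by at most $2D+C/p\le C\eta(x)$. Thus $\|\langle\hat y\rangle-\psi(\hat x)\|\le C\eta(x)$.

Set $\xi(z)=(z-\sqrt t\,\psi(z))/(1-t)$. Then \eqref{scorerho} follows from \eqref{tweedie}, and \eqref{conj} follows from \eqref{freeibp} applied to powers of $\sx$.
\end{proof}

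\subsection{The approximation in Fisher information}\label{secapprox}

\begin{lem}\label{xi}
Let $\xi_0(z)=(1-2\eps)z/(1-\eps z^2)$. Then $\sup_{|z|\le B}|\xi(z)-\xi_0(z)|\le C\zeta$.
\end{lem}

\begin{proof}
Let $R$ be $R_m$ or $R_0$. Both tend to the identity uniformly on $\{|g|\le4B\}$. For $|z|\le B$ and $|g|\ge2B$ we have $|1+g^2-zg|\ge B^2$. By Rouch\'e's theorem, $1+gR(g)-zg$ has exactly two zeros in $\{|g|<2B\}$. Their sum $\xi_R(z)$ and their product $\pi_R(z)$ are analytic in $z$, and
$$\xi_R(z)=\frac1{2\pi i}\oint_{|g|=2B}g\,\frac{\partial_g(1+gR(g)-zg)}{1+gR(g)-zg}\,dg.$$
So \eqref{match} gives $|\xi_{R_m}-\xi_{R_0}|\le C\zeta$.

For $R=R_0$ both zeros solve \eqref{quad}, that is,
$$(1-\eps z^2)g^2-(1-2\eps)zg+1-\eps=0.$$
For small $z$ they are close to $i$ and $-i$, hence distinct. Thus $\xi_{R_0}=\xi_0$ near $0$, and so on the whole disc.

The Cauchy transform $\cC$ of $m$ satisfies $|\cC|\le1$ on $\{|z|\ge4\}$, so \eqref{R} holds there by analytic continuation. Hence $\cC^2-\xi_{R_m}\cC+\pi_{R_m}=0$ on the circle $|z|=5$. Multiplying by a polynomial $\phi$ and integrating over this circle shows that $\xi_{R_m}$ satisfies \eqref{conj}. Therefore $\xi=\xi_{R_m}$ on the support of $m$, which is infinite, and so on the whole disc.
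\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}{\rm(i)}]
\emph{Square blocks.} Lemma \ref{mom} and \eqref{match} give
$$\|\mathbf 1_\cB\,\eta\|_{L^2(\mu)}\le C(1/p+\zeta),$$
since on $\cB$ the terms of $\eta$ with $j>2p$ are at most $2\cdot9^{-2p}$. By \eqref{scoref}, \eqref{scorerho} and Lemma \ref{xi}, on $\cB$ we have
$$|\nabla\log(f/\rho)|\le\sqrt p\,\|\nabla\log(f/\rho)\|\le Cp\big(\sqrt t\,\eta+\zeta+n^{-1}\big).$$
So $\cB$ contributes at most $C(t+p^2t^{2K+2})$ to $I(\mu|\nu)$.

On the whole support of $\mu$, \eqref{scoref} and \eqref{tweedie} give $|\nabla\log(f/\rho)|\le Cn/\det(\mathbf I-Z^\top Z)$. Comparing the normalizing constants in \eqref{dens} for $n$ and $n-8$, we find
$$\E\det(\mathbf I-Z^\top Z)^{-4}=\prod_{j=1}^p\prod_{i=1}^4\frac{n-j+1-2i}{n-p-j+1-2i}=e^{o(p)}.$$
By the Cauchy--Schwarz inequality, $\cB^c$ contributes at most $Cn^2e^{-p/2+o(p)}=o(t)$. Thus
\begin{equation}\label{Ibound}
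I(\mu|\nu)\le C(t+p^2t^{2K+2}),
\end{equation}
which is the asserted rate.

Let $\mu^\circ,\nu^\circ$ be the two laws conditioned on $\cB$. Both $\mu(\cB^c)$ and $\nu(\cB^c)$ are at most $e^{-p}$, and $\nu^\circ$ is $\frac12$-log-concave by Lemma \ref{score}. Hence
\begin{equation}\label{KLbound}
\KL(\mu^\circ|\nu^\circ)\le4I(\mu^\circ|\nu^\circ)\le8I(\mu|\nu).
\end{equation}
Pinsker's inequality now bounds $\TV(\mu,\nu)$ as claimed.

\smallskip
\emph{Rectangular blocks.} If $(p,q)$ satisfies $({\bf A})$, so does $(p,p)$. Keep the square laws $\mu,\nu$ and write $X=(X_1,X_2)$, where $X_1$ consists of the first $q$ columns. Let $\mu_1,\nu_1$ be the laws of $X_1$, with densities $f_1,\rho_1$. Then $\nu_1\in\cG_t$ and $\TV(\mu_1,\nu_1)\le\TV(\mu,\nu)$.

For the Fisher information, put $b(X)=\nabla_{X_1}\log\rho(X)+X_1/(1-t)$. It is bounded by $Cp$ everywhere and is $1$-Lipschitz on $\cB$. Differentiation under the integral gives
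$$\nabla\log(f_1/\rho_1)=\E_\mu[\nabla_{X_1}\log(f/\rho)\,|\,X_1]+\big(\E_\mu[b|X_1]-\E_\nu[b|X_1]\big).$$
The first term has mean square at most $4I(\mu|\nu)$.

Under $\nu$, the Gaussian part of $X_2$ is independent of $X_1$. Since $B\ge15$, this gives $\nu(\cB^c|X_1)\le e^{-p}$ whenever $\|X_1\|\le7\sqrt p$. So in the mean square of the second term we may replace $\mu,\nu$ by $\mu^\circ,\nu^\circ$ throughout, at a cost of $Cp^2e^{-p}$. The conditional laws of $\nu^\circ$ are $\frac12$-log-concave. Talagrand's inequality and the chain rule for entropy give
$$\E_{\mu^\circ}\big|\E_{\mu^\circ}[b|X_1]-\E_{\nu^\circ}[b|X_1]\big|^2\le4\KL(\mu^\circ|\nu^\circ).$$
By \eqref{KLbound}, the bound \eqref{Ibound} also holds for $I(\mu_1|\nu_1)$.
\end{proof}

\subsection{Events separating $\mu$ from $\cG_t$}

We return to $p\times q$ blocks.

\begin{lem}\label{test}
Under the hypotheses of Theorem \ref{main3}{\rm(ii)} there are events $\cA$ with $\mu(\cA)\to1$ and $\sup_{\nu\in\cG_t}\nu(\cA)\to0$.
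\end{lem}

\begin{proof}
It suffices to bound $\PP(W\in\cA)$ for $W=\sqrt{1-t}\,G+y$, uniformly in the deterministic matrix $y$. In both cases $\cA$ will include the condition $\|X\|\le7\sqrt p$. By Lemma \ref{conc} we may then assume $\|y\|\le14\sqrt p$.

\smallskip
\emph{The case $\theta<1$.} Let $T(X)=|X^\top X-p\mathbf I|$. Since $|\nabla T|\le2\|X\|$, both $T(X)$ and $T(W)$ have variance at most $Cp$. The fourth moments of Haar measure are
\begin{equation}\label{four}
\E\gamma_{11}^4=3\,\E\gamma_{11}^2\gamma_{12}^2=\frac3{n(n+2)},\qquad
\E\gamma_{11}\gamma_{12}\gamma_{21}\gamma_{22}=\frac{-1}{n(n-1)(n+2)}.
\end{equation}
They give
$$\E T(X)^2=q(q-1)\frac{np(n-p)}{(n-1)(n+2)}+2q\,\frac{p(n-p)}{n+2}\le pq(q+1)(1-\eps).$$
Choose $r\to\infty$ with $r=o(q\eps)$, and set
$$\cA=\Big\{\|X\|\le7\sqrt p,\ \ |X|\ge\sqrt{pq}-r,\ \ T(X)\le\sqrt{pq(q+1)(1-\eps)}+r\sqrt p\Big\}.$$
Then $\mu(\cA)\to1$ by Lemma \ref{conc} and Chebyshev's inequality.

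If $\E|W|^2\le(\sqrt{pq}-2r)^2$, then $\PP(W\in\cA)\le r^{-2}$. Otherwise $|y|^2\ge tpq-4r\sqrt{pq}$. In
$$W^\top W-p\mathbf I=(1-t)(G^\top G-p\mathbf I)+\sqrt{1-t}\,(G^\top y+y^\top G)+(y^\top y-tp\mathbf I)$$
the three terms are orthogonal in $L^2$. Therefore
$$\E T(W)^2\ge(1-t)^2pq(q+1)+2(1-t)(q+1)|y|^2\ge pq(q+1)\Big(1-t^2-\frac{8r}{\sqrt{pq}}\Big).$$
Here $t^2=\theta^2\eps$ and $r/\sqrt{pq}=o(\eps)$. So $\E T(W)$ exceeds the threshold in $\cA$ by at least $cq\eps\sqrt p$, and $\PP(W\in\cA)\le C(q\eps)^{-2}\to0$.

\smallskip
\emph{The case $p=q\gg n^{K/(K+2)}$ and $\theta<\theta_K$.} Now $pt^K\to\infty$. Choose $r\to\infty$ with $r=o(pt^K)$, and set
$$\cA=\big\{\|X\|\le7\sqrt p,\ \ |M_j(X/\sqrt p)-M_j^0|\le r/p\ \text{ for }j\le2K\big\}.$$
Lemma \ref{mom} gives $\mu(\cA)\to1$. By invariance we may take $y$ diagonal. Put $v=y/\sqrt p$. We claim that, uniformly for $\|v\|\le14$ and $j\le2K$,
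\begin{equation}\label{asfree}
\big\|M_j(W/\sqrt p)-M_j(\sigma_{1-t}\boxplus m_v)\big\|_{L^2}\le C/p.
\end{equation}
To see this, consider words of length at most $2K$ in $S=\hat G/\sqrt p$ and $\hat v$. With $\tau_b,\Pi_b$ as in Lemma \ref{score}, the two traces $\tau_b(w)$ have a common mean $\ell(w)$, by the symmetry $G\mapsto G^\top$. Their variances are $O(p^{-2})$ by \eqref{LC}. For deterministic $P$,
$$\E\,SPS=\tau_2(P)\Pi_1+\tau_1(P)\Pi_2+p^{-1}(\Pi_1P^\top\Pi_2+\Pi_2P^\top\Pi_1).$$
Gaussian integration by parts thus gives $\ell(Sw)=\sum_{w=PSQ}\ell(P)\ell(Q)+O(1/p)$. Without the error term this is the recursion for a semicircular element free from $\hat v$. Induction on the length proves \eqref{asfree}.

Suppose that $\PP(W\in\cA)$ stays bounded below along a subsequence, for some choice of the matrices $y$. By \eqref{asfree}, $M_j(\sigma_{1-t}\boxplus m_v)=M_j^0+O(r/p)$ for $j\le2K$. Passing to cumulants and dilating, we get
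$$\kappa_2(m_{v/\sqrt t})=1+o(1),\qquad
\kappa_{2k}(m_{v/\sqrt t})=t^{-k}\kappa_{2k}^0+O\Big(\frac r{pt^k}\Big)\quad(2\le k\le K).$$
These cumulants tend to $1,-\theta^{-2},0,\dots,0$. The Hankel matrices of the measures $m_{v/\sqrt t}$ are positive semidefinite and tend to $H_K(\theta^{-2})$. Since $\theta^{-2}>a_K$, this contradicts Lemma \ref{hankel}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}{\rm(ii)}]
The assertion on total variation is Lemma \ref{test}. For Fisher information we reweight the mixture, an idea found in \cite{NW}. Let $\varphi_y$ be the density of $\sqrt{1-t}\,G+y$, and let $\nu\in\cG_t$ have density $\rho=\int\varphi_y\,\pi(dy)$. Give $(X,y)$ the joint law
$$\frac{f(X)\varphi_y(X)}{\rho(X)}\,dX\,\pi(dy).$$
The first marginal is $\mu$. Call the second $\pi'$, and let $\nu'\in\cG_t$ have density $\int\varphi_y\,\pi'(dy)$. The conditional law $\mu_y$ of $X$ has density proportional to $\varphi_yf/\rho$. Convexity of relative entropy and the Gaussian logarithmic Sobolev inequality give
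$$\KL(\mu|\nu')\le\int\KL(\mu_y|\varphi_y)\,\pi'(dy)\le2\int I(\mu_y|\varphi_y)\,\pi'(dy)=2I(\mu|\nu).$$
On the other hand $\KL(\mu|\nu')\ge\mu(\cA)\log(1/\nu'(\cA))-\log2$. By Lemma \ref{test} this tends to infinity uniformly in $\nu'$.
\end{proof}

\subsection{The final count}

We write $\Lambda=\Lambda_n$, so that $tpq=\theta\Lambda$. Note that $\Lambda\gg\sqrt{pq}$.

\begin{lem}\label{upper}
Under the hypotheses of Theorem \ref{main3}{\rm(i)}, $\log N_n\le(\frac\theta2+o(1))\Lambda$.
\end{lem}

\begin{proof}
Let $Y$ consist of the first $q$ columns of $\sqrt{tp}\,UdV$, and let $\rho$ now be the density of $W=\sqrt{1-t}\,G+Y$. By Section \ref{secapprox} it suffices to approximate $\rho$ in $L^1$. We have $\E|Y|^2=tpqM_2(d)\sim\theta\Lambda$, and $\Var|Y|=O(t)$ by the Poincar\'e inequality on $SO(p)$. With $\gamma$ the density of $G$, it follows that
\begin{align*}
\log\frac{\varphi_Y(W)}{\gamma(W)}&=-\frac{pq}2\log(1-t)-\frac t2|G|^2+\sqrt{1-t}\,\Tr G^\top Y+\frac12|Y|^2\\
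&=\Big(\frac\theta2+o_\PP(1)\Big)\Lambda.
\end{align*}
Also $\PP(\gamma(W)>e^s\rho(W))\le e^{-s}$. Fix $\alpha>0$ and put $J=e^{(\theta/2+\alpha)\Lambda}$. Then $\PP(\varphi_Y(W)>J\rho(W))\to0$.

Take independent copies $Y_1,\dots,Y_N$ of $Y$. At each point, $\varphi_Y\mathbf 1\{\varphi_Y\le J\rho\}$ has variance at most $J\rho^2$. Hence
$$\E\int\Big|\frac1N\sum_{i=1}^N\varphi_{Y_i}-\rho\Big|\le\sqrt{J/N}+2\,\PP\big(\varphi_Y(W)>J\rho(W)\big).$$
This tends to zero for $N=\lceil Je^{\alpha\Lambda}\rceil$, and $\alpha$ is arbitrary.
\end{proof}

Both lower bounds use the following observation. Suppose that $\mu(\cA)\to1$, and fix $u>0$. Suppose that each admissible component $\nu$ comes with a set $\cH_\nu$, either empty or of the form
\begin{equation}\label{half}
\cH_\nu=\big\{X:\Tr X^\top e\ge\sqrt{u\Lambda}-\log^2n\big\},\qquad|e|=1,
\end{equation}
such that $\sup_\nu\nu(\cA\setminus\cH_\nu)\to0$. By Lemma \ref{conc}, $\mu(\cH_\nu)\le e^{-(u/2-o(1))\Lambda}$. Given a mixture of at most $e^{(u/2-\alpha)\Lambda}$ components, with $\alpha>0$ fixed, remove their sets $\cH_\nu$ from $\cA$. What remains has probability $1-o(1)$ under $\mu$ and $o(1)$ under the mixture. So at least $e^{(u/2-o(1))\Lambda}$ components are needed.

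\begin{lem}\label{lower}
Under the hypotheses of Theorem \ref{main3}{\rm(ii)}, $\log N_n\ge(\frac\theta2-o(1))\Lambda$.
\end{lem}

\begin{proof}
Fix $0<u<\theta$. Let $\cA$ be the event of Lemma \ref{test}, intersected with $\{|X|^2\ge pq-\frac12(\theta-u)\Lambda\}$. Since $\Lambda\gg\sqrt{pq}$, we still have $\mu(\cA)\to1$. Let $\nu$ be the law of $W=y+\sqrt s\,G$.

If $s\ge1-t$, then $\nu\in\cG_t$ and $\nu(\cA)=o(1)$. If $s<1-t$ and $|y|^2\le u\Lambda$, then $\E|W|^2\le pq-(\theta-u)\Lambda$ and $\Var|W|^2\le6pq$, so again $\nu(\cA)=o(1)$. In the remaining case take \eqref{half} with $e=y/|y|$, for which $\nu(\cH_\nu)=1-o(1)$. All estimates are uniform in $\nu$. Let $u\uparrow\theta$.
\end{proof}

An arbitrary law with independent entries could concentrate its mean on a few rows. To exclude this, we test all halves of the rows at once.

\begin{lem}\label{prod}
If $q\gg n^{2/3}$, then $\log N_n^*\ge(\frac13-o(1))\Lambda$.
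\end{lem}

\begin{proof}
For a set $S$ of $\lceil p/2\rceil$ rows, define the sum over four-cycles
$$F_S(X)=\sum_{\substack{i,k\in S\\i\ne k}}\ \sum_{j\ne l}X_{ij}X_{il}X_{kj}X_{kl}.$$
Put $\Theta=p^2q^2/n=\Lambda^2/p$. By \eqref{four}, $\E F_S(X)=-(\frac14+o(1))\Theta$. Let $X_S$ be the submatrix with rows in $S$, and let $r_i,c_j$ be its row and column norms. Then
$$F_S=\Tr(X_S^\top X_S)^2-\sum_{i\in S}r_i^4-\sum_jc_j^4+\sum_{i\in S,\,j}X_{ij}^4,$$
so $|\nabla F_S|\le16\sqrt q\,\|X\|^3$.

Conditioning $\mu$ on the convex set $\{\|X\|\le7\sqrt p\}$ preserves $\frac12$-log-concavity and changes the mean of $F_S$ by $o(1)$. Under the conditioned law, $F_S>-0.24\,\Theta$ therefore has probability at most
$$\exp\big(-c\,\Theta^2/(qp^3)\big)=\exp(-c\,pq^3/n^2)=o(2^{-p}).$$
Consequently $\mu(\cA)\to1$, where
$$\cA=\big\{\|X\|\le7\sqrt p,\ \ \max_{i,j}|X_{ij}|\le\log n,\ \ F_S(X)\le-0.24\,\Theta\ \text{ for all }S\big\}.$$

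Let $\nu$ have independent entries and $\nu(\cA)>0$. Conditioning on $\max|X_{ij}|\le\log n$ preserves independence and can only increase the probability of a subset of $\cA$. So we may assume that $W\sim\nu$ has entries bounded by $\log n$. Let $y=\E W$. Hoeffding's inequality and the net argument of Lemma \ref{conc} give $\E\|W-y\|^6\le Cp^3\log^6n$.

If $\|y\|>\sqrt p\log^2n$, then $\nu(\cA)=o(1)$ by Markov's inequality. If $|y|^2>\frac23\Lambda$, take \eqref{half} with $u=\frac23$ and $e=y/|y|$. Chebyshev's inequality gives $\nu(\cH_\nu^c)\le\log^{-2}n$.

In the remaining case let $S$ consist of the $\lceil p/2\rceil$ rows of $y$ with smallest norms $r_i$, and let $r=\max_{i\in S}r_i$. Since $F_S$ is multilinear,
\begin{align*}
\E F_S(W)=F_S(y)&=\sum_{j\ne l}\Big[\Big(\sum_{i\in S}y_{ij}y_{il}\Big)^2-\sum_{i\in S}y_{ij}^2y_{il}^2\Big]\ge-\sum_{i\in S}r_i^4\\
&\ge-r^2\big(|y|^2-\lfloor p/2\rfloor r^2\big)\ge-\frac{|y|^4}{4\lfloor p/2\rfloor}\ge-\Big(\frac29+o(1)\Big)\Theta.
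\end{align*}
By the Efron--Stein inequality,
$$\Var F_S(W)\le(\log n)^2\,\E|\nabla F_S(W)|^2\le Cqp^3\log^{14}n=o(\Theta^2).$$
As $\frac29<0.24$, we get $\nu(\cA)=o(1)$, uniformly in $\nu$. The observation before Lemma \ref{lower} applies with $u=\frac23$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
Theorem \ref{main1} follows from Lemma \ref{upper} with $\theta\downarrow\sqrt{12}$, Lemma \ref{lower} with $\theta\uparrow1$, and Lemma \ref{prod}.

In the $K$-th window of Theorem \ref{main2}, Lemma \ref{upper} applies to every $\theta>\theta_K$ and Lemma \ref{lower} to every $\theta<\theta_K$. If $\log p/\log n\to1$, Lemma \ref{lower} applies with every $K$. Since $\theta_K\to\sqrt{12}$, the lower bound then matches the upper bound of Theorem \ref{main1}.
\end{proof}

\begin{rmk}
Under $({\bf A})$ and $p\ll n^{3/5}$, both parts of Theorem \ref{main3} apply with critical value $\theta=1$, whatever $q$ is. Hence $\log N_n\sim\frac12\Lambda_n$ for every shape of block in this range.
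\end{rmk}

\begin{rmk}
For $p=q$, the $2k$-th free cumulant of $Y/\sqrt{tp}$ enters that of the sum with the factor $t^k$, while spectral moments fluctuate on the scale $1/p$. So only the cumulants with $pt^k\to\infty$ have to be matched in the windows of Theorem \ref{main2}, and this causes the steps. We have not determined the exact constant at the boundaries of the windows, for general rectangular blocks, or for $N_n^*$. Mixtures of Gaussians with correlated entries, and blocks with $p$ of order $n$, are not treated here.
\end{rmk}

\end{document}
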